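# Sharp Limits of Workload Anchoring in Linear Shared Control with Periodic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The safety filter of Uzun and Yildiz keeps a pilot's workload within $O(\eta)$ of its unassisted value while confining the state to a tube of radius $\eta$. This paper determines how far that linear trade-off can be improved. We consider their linear loop, with no plant zeros on the imaginary axis and a periodic baseline command whose turning points are nondegenerate. For generic tasks, a workload envelope of half-width $\varepsilon$ that must survive disengagement admits command deviations of order $\varepsilon$ and no more. Without that requirement, we find the exact order for small assistance, excluding two exceptional values of a turning-point index. It is linear, a fractional power, an inverse logarithm, or independent of $\varepsilon$. For a pure tone of frequency $\omega$ and unrestricted assistance, the threshold is $\omega=\sqrt5/2$. Up to it, a permanently one-sided command can have exactly the baseline workload. Above it, the largest deviation has order $\varepsilon^{1-1/(2\omega^2)}$.

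## 1 Introduction

Shared control has to let automation help without overloading the operator or leaving the operator idle. Uzun and Yildiz [1] address this with arbitration control barrier functions (ACBFs). Their filter holds the workload $y_h^2+\dot y_h^2$ of the pilot command $y_h$ inside an envelope generated by a pilot-only baseline, and it keeps disengagement feasible at all times. A deviation tube of radius $\eta$ gives an envelope of half-width $O(\eta)$. This leaves open whether another filter could admit much more assistance inside the same envelope, and whether the envelope alone prevents drift.

Both questions depend on the instants when $\dot y_h=0$, where assistance has no direct effect on the workload rate. The multiplicity and regularity of exact tracking inputs at such singular points were studied in [2, 3, 4], and approximate tracking by switching in [5]. The equation $y^2+\dot y^2=w(t)$ also arises in computer vision, where critical points are known to govern uniqueness [6]. Its local saddles, nodes and foci are classical [7]. The possibility of branching at a singular point is therefore known. A safety envelope, however, poses an inequality over infinite time. To our knowledge, the sharp size of its solution set has not been determined.

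This paper determines that size for linear loops and periodic tasks under Assumptions 1 and 2 below. The answer depends on the index $-v/\ddot v$ at the turning points of the baseline command $v$. Theorem 1 shows that no filter with feasible disengagement beats the linear law if some index is not a nonnegative integer. Theorem 2 drops the disengagement requirement and gives matching bounds for small assistance when no index is $0$ or $1$. Theorem 3 removes the bound on assistance for a class of fast tasks, and Theorem 4 treats every pure tone. The upper bounds apply even to filters that know the future reference. The lower bounds are feedforward constructions for a known task.

## 2 Framework

### 2.1 Shared-Control Dynamics and Baseline

As in [1], a stable plant $P(s)$ of relative degree two receives the sum of the pilot command $y_h$ and the assistance $u$ (called $y_a$ there). The pilot responds to the tracking error through
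$$K(s)=k_p\frac{T_ps+1}{T_zs+1},\qquad k_p,T_p,T_z>0.$$
Assistance begins at $t=0$. Let $v$ be the command in the pilot-only baseline. The state deviation $e$ and the command deviation $\delta\triangleq y_h-v$ satisfy
$$\dot e=Ae+Bu,\qquad e(0)=0,\qquad \delta=He, \tag{1}$$
where $A$ is Hurwitz, $HB=0$ and $HAB\ne0$. The transfer function from $u$ to $\delta$ is $G=-KP/(1+KP)$. The tracking error changes by $K^{-1}\delta$. Since $K$ and $K^{-1}$ are stable and proper, the peak of this change is comparable to $\|\delta\|_\infty$.

**Assumption 1.** The baseline command $v$ is smooth and $T$-periodic, and $\ddot v\neq0$ whenever $\dot v=0$.

**Assumption 2.** The plant has no zeros on the imaginary axis.

Both assumptions hold throughout. The positive constants $c$ and $C$ depend only on the loop and on $v$, and may change between lines. We write $X\asymp Y$ for $cY\le X\le CY$.

We extend $\delta$ by zero to $t<0$ and set $\|\delta\|_*\triangleq\max\{\|\delta\|_\infty,\|\dot\delta\|_\infty,\|\ddot\delta\|_\infty\}$. By (1), $\|\delta\|_*\le C\|u\|_\infty$.

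### 2.2 Admissible and Interruptible Assistance

The baseline workload is $\bar w\triangleq v^2+\dot v^2$. The actual workload exceeds it by
$$F[\delta]\triangleq(2v+\delta)\delta+(2\dot v+\dot\delta)\dot\delta. \tag{2}$$

**Definition 1.** A measurable, locally bounded input $u$ is *$\varepsilon$-admissible* if $|F[\delta](t)|\le\varepsilon$ for all $t$. It is *$\varepsilon$-interruptible* if $u\mathbf 1_{[0,s]}$ is $\varepsilon$-admissible for every $s\ge0$. Define
$$D(\varepsilon,U)\triangleq\sup\{\|\delta\|_\infty: u\text{ is }\varepsilon\text{-admissible},\ \|u\|_\infty\le U\},$$
where $U=\infty$ is allowed. Let $D_{\rm int}(\varepsilon)$ be the supremum of $\|\delta\|_\infty$ over all $\varepsilon$-interruptible inputs.

The envelope of [1] is centered at $\bar w$. Its half-width is at most $\varepsilon=\sup_t M/\gamma=O(\eta)$, where $M$ is the mismatch bound and $\gamma$ the contraction rate of that paper. Zero input satisfies all of its barrier constraints, so every output of its filter is $\varepsilon$-interruptible.

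### 2.3 Turning Points and Their Indices

**Definition 2.** A *turning point* is a zero of $\dot v$. Its *index* is $\mu\triangleq-v/\ddot v$. A *stroke* $I$ is the interval between consecutive turning points, and $\mu_I$ is the smaller of its two indices. We set $\mu_*\triangleq\max_I\mu_I$.

All indices of a *pure tone* $v=V\cos(\omega t+\vartheta)$, with $V,\omega>0$, equal $1/\omega^2$.

On a stroke with midpoint $m$ and length $2\ell$, let $\phi(t)\triangleq\exp(-\int_m^t v/\dot v)$. On either half of the stroke we use the distance $\tau\in(0,\ell]$ from the nearer end as the variable, with primes for $d/d\tau$. Formula (2) is unchanged by time reversal and by $(v,\delta)\mapsto(-v,-\delta)$. If the end has index $\mu$, Taylor's formula gives
$$|v'|\asymp\tau,\qquad v/v'=-\mu/\tau+O(1),\qquad \phi\asymp\tau^\mu. \tag{3}$$
We use three consequences of (2), the second wherever its denominator is nonzero:
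$$\left(\frac{\delta}{\phi}\right)'=\frac{F-\delta^2-\delta'^2}{2v'\phi}, \tag{4}$$
$$\delta'=\frac{F-(2v+\delta)\delta}{2v'+\delta'}, \tag{5}$$
$$\tfrac12F'=(v+v''+\delta+\delta'')\delta'+v'(\delta+\delta''). \tag{6}$$

## 3 Limits of Pilot-Anchored Workload Envelopes

### 3.1 Realizing a Prescribed Deviation

The first lemma is standard stable inversion [8], with a delay that lets the system start from $e(0)=0$.

**Lemma 1.** *Let $\delta\in W^{2,\infty}(\mathbb R)$ vanish for $t\le0$, and let $\xi>0$. There are an integer $j\ge0$ and an input with $\|u\|_\infty\le C_0\|\delta\|_*$ whose response differs from $\delta(\cdot-jT)$ by at most $\xi$ in value and first derivative. The difference tends to zero as $t\to\infty$, and $C_0$ depends only on the loop. For a minimum-phase plant, $\delta$ is realized exactly.*

*In particular, if $\varepsilon>0$, $|F[\delta]|\le\varepsilon/2$ and $C_0\|\delta\|_*\le U$, then $D(\varepsilon,U)\ge\|\delta\|_\infty$.*

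*Proof.* Write $1/G=c_2s^2+c_1s+c_0+Q(s)$ with $Q$ strictly proper. By Assumption 2, $Q(i\,\cdot)$ is the Fourier transform of a kernel $k$ that decays exponentially in both directions. The input
$$\tilde u=c_2\ddot\delta+c_1\dot\delta+c_0\delta+k*\delta$$
is bounded by $C_0\|\delta\|_*$ and tends to zero as $t\to-\infty$. The state $\tilde e(t)=\int_{-\infty}^t\exp(A(t-s))B\tilde u(s)\,ds$ therefore tends to zero at $-\infty$, and $H\tilde e=\delta$.

Apply $u(t)=\tilde u(t-jT)$ for $t\ge0$. Its response is $\delta(t-jT)-H\exp(At)\tilde e(-jT)$, so a large $j$ suffices. For a minimum-phase plant, $k$ is causal and $\tilde e(0)=0$. The last assertion follows from the periodicity of $v$ by letting $\xi\to0$. ∎

### 3.2 Interruptible Assistance

**Theorem 1.** *Suppose that some index is not a nonnegative integer, or that $v$ is a pure tone. Then $D_{\rm int}(\varepsilon)\asymp\varepsilon$ for $0<\varepsilon\le1$.*

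*Proof.* The constant input $c\varepsilon$ is interruptible for small $c$, which gives the lower bound. For the upper bound, factor out the unobservable subspace, so that $(A,H)$ is observable. Put $\delta_z(t)=H\exp(At)z$.

*Step 1 (Small free responses).* Suppose $z\ne0$ and $v\delta_z+\dot v\dot\delta_z=0$ for all $t\ge0$. The function $\delta_z$ is analytic and nonzero, so it is a nonzero multiple of $\phi$ on each stroke. By (3), every index is then a nonnegative integer. For a pure tone, $\delta_z$ would be a multiple of $\sin^\mu(\omega t+\vartheta)$ on one stroke, hence everywhere, and could not decay. Both cases are excluded.

Thus $\sup_{t\ge0}|v\delta_z+\dot v\dot\delta_z|$ is a norm of $z$. If $|F[\delta_z]|\le\varepsilon$ for $t\geq 0$, then $c|z|\le\varepsilon+C|z|^2$. This implies $|z|\le C\varepsilon$ whenever $|z|\le r_0$, for a fixed small $r_0$.

*Step 2 (Arbitrary interruption).* Interrupt $u$ at time $s$. The subsequent free response satisfies $|v+\delta|\le\sqrt{\bar w+1}$, so observability gives $|e(s)|\le C$. Since $A$ is Hurwitz, there is $t_1\le C$ such that $s+t_1$ is a multiple of $T$ and $z=\exp(At_1)e(s)$ has $|z|\le r_0$. Step 1 gives $|z|\le C\varepsilon$, and hence $|e(s)|\le C\varepsilon$. ∎

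For these tasks, no redesign of the barriers can improve on the linear order while the same envelope must hold after disengagement.

### 3.3 Estimates Near a Turning Point

**Lemma 2.** *Consider an end of a stroke with index $\mu\notin\{0,1\}$. Suppose $\|\delta\|_*\le U$ and $|F|\le\varepsilon$, where $U$ and $h\triangleq\sqrt{\varepsilon/U}$ are sufficiently small. Then $|\delta|\le C\varepsilon$ on $[0,h]$. On $[h,\ell]$,*
$$(2v'+\delta')/v'\ge1, \tag{7}$$
$$|\delta'|\le CU\tau,\qquad |\delta'|\le C(|\delta|+\varepsilon)/\tau. \tag{8}$$

*Proof.* The hypothesis on $\mu$ means that $v(0)\ne0$ and $v(0)+v''(0)\ne0$. Put $q=\delta'(0)$. On $[0,h]$ we have $\delta'=q+O(Uh)$, so (6) gives
$$\tfrac12F'=\big(v(0)+v''(0)+O(h+U)\big)q+O(Uh).$$
Integrating and using $|F(h)-F(0)|\le2Uh^2$ yields $|q|\le CUh$. The identity $F(0)=(2v(0)+\delta(0))\delta(0)+q^2$ then gives $|\delta(0)|\le C\varepsilon$.

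By Taylor's formula, $|\delta|\le CU(\tau+h)^2$ and $|\delta'|\le CU(\tau+h)$. For $\tau\ge h$ and small $U$, this gives $|\delta'|\le|v'|$, which proves (7). The last bound follows from (5). ∎

**Lemma 3.** *Consider an end with positive index. Suppose $\delta\in C^1$, $|F|\le\varepsilon$, and (7) holds on $[h,\ell]$, where $h>0$ and $\|\delta\|_\infty$ are sufficiently small. Then $|\delta|\le C(|\delta(m)|+\varepsilon)$ on $[h,\ell]$.*

*Proof.* Fix $\tau_1$ such that $|v|\ge c$ and $v/v'<0$ on $(0,\tau_1]$. On $[\tau_1,\ell]$, (5) gives $|\delta'|\le C(|\delta|+\varepsilon)$, and Gronwall's inequality applies. On $[h,\tau_1]$, (5) shows that $|\delta|$ increases with $\tau$ wherever $|\delta|>C\varepsilon$. Hence $|\delta|\le\max\{C\varepsilon,|\delta(\tau_1)|\}$ there. ∎

### 3.4 Small Assistance

For $0<\varepsilon\le U\le1$ and a stroke $I$ with $\mu_I\ne0$, define
$$\Lambda_I\triangleq\begin{cases}
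\varepsilon, & \mu_I<0,\\
\varepsilon^{1-\mu_I/2}\,U^{\mu_I/2}, & 0<\mu_I<2,\\
\min\{U,\ (1+\ln(U/\varepsilon))^{-1}\}, & \text{both indices equal }2,\\
U, & \text{otherwise}.
\end{cases}$$
In every case $\varepsilon\le\Lambda_I\le U$.

**Theorem 2.** *Suppose that no index equals $0$ or $1$. There is $U_0>0$ such that, uniformly for $0<\varepsilon\le U\le U_0$,*
$$D(\varepsilon,U)\asymp\max_I\Lambda_I .$$

*Proof.* The bounds $c\varepsilon\le D\le CU$ always hold, so we may assume that $h=\sqrt{\varepsilon/U}$ is small. Multiplying $U$ by a constant changes $\Lambda_I$ by a bounded factor. For the upper bound we may therefore assume $\|\delta\|_*\le U$. We show that $|\delta|\le C\Lambda_I$ on each stroke $I$. This is immediate in the fourth case of the definition.

*Step 1 (Upper bound when $\mu_I<2$).* Consider an end with index $\mu<2$. Put $\hat\mu=\max\{\mu,0\}$ and $\Psi(\tau)=\varepsilon(\tau/h)^{\hat\mu}$. On $[h,\ell]$ we have $\varepsilon^2/\tau^2\le\varepsilon$, so (8) gives $\delta^2+\delta'^2\le C(\varepsilon+\delta^2/\tau^2)$. Integrating (4) from $h$ gives
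$$|\delta(\tau)|\le C\tau^\mu\left[\varepsilon h^{-\mu}+\int_h^\tau\left(\varepsilon+\frac{\delta(s)^2}{s^2}\right)s^{-1-\mu}\,ds\right].$$
Suppose $|\delta|\le N\Psi$ on $[h,\tau]$. Then $\delta(s)^2/s^2\le N^2U\varepsilon(s/h)^{2\hat\mu-2}$. Since $\mu<2$ and $\mu\ne0$, evaluating the integrals gives
$$|\delta(\tau)|\le C_1(1+N^2U)\Psi(\tau),$$
where $C_1$ is independent of $N$ and $|\delta(h)|\le C_1\varepsilon$. Take $N=3C_1$ and $U\le N^{-2}$. By continuity, $|\delta|\le2C_1\Psi$ on all of $[h,\ell]$.

At the end with index $\mu_I$, this gives $|\delta(m)|\le C\Lambda_I$. Lemmas 2 and 3 extend the bound over each half of $I$ whose end has positive index. On a half with negative index we already have $|\delta|\le C\varepsilon$.

*Step 2 (Upper bound when both indices equal $2$).* At either end, change signs so that $v(0)>0$. Then $v'<0$. Put $g=-\delta/\phi$.

Near the end, (2) and (8) give $|\delta|\le C(\varepsilon+\tau|\delta'|)$ for $\tau\geq h$. Hence
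$$\delta^2+\delta'^2\ge c\,\delta^2/\tau^2-C\varepsilon.$$
Away from the end this inequality is trivial, so it holds on $[h,\ell]$. By (3) and (4),
$$\tau g'\le C\varepsilon/\tau^2-cg^2\le Ch-cg^2\qquad\text{on }[\sqrt h,\ell].$$
Put $g_0=\sqrt{2Ch/c}$. If $g(\ell)>g_0$, then $g>g_0$ throughout this interval, because $g$ decreases wherever it exceeds $g_0$. In that case $\tau(1/g)'\ge c/2$. In either case, $g(\ell)\le C/\ln(1/h)$.

Positive indices force $v$ to have opposite signs at the two ends. The two resulting inequalities give $|\delta(m)|\le C/\ln(1/h)$. Since also $|\delta(m)|\le U$, Lemmas 2 and 3 complete the upper bound.

*Step 3 (An exact solution inside a stroke).* For the lower bound, only $\mu_I>0$ needs attention. Solve $F=0$ in the form
$$\dot\delta=\dot v\left(\sqrt{1-(2v\delta+\delta^2)/\dot v^2}-1\right),\qquad\delta(m)=\alpha,\qquad|\alpha|=\sigma\Lambda_I,$$
where $\sigma>0$ is a small constant. In the region $|\delta|<c\dot v^2$, the equation is smooth and $|\delta'|\le C|\delta|/\tau$. Zero is a solution, so $\delta$ does not vanish.

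Now put $g=\delta/\phi$. On a half with index $\mu$, (4) gives $|(1/g)'|\le C\tau^{\mu-3}$, and therefore
$$|\alpha/g(\tau)-1|\le C\sigma\Lambda_I\int_\tau^\ell s^{\mu-3}\,ds. \tag{9}$$
By the definition of $\Lambda_I$, the right side is at most $C\sigma$ for $\tau\ge h$, with one exception. The exception is an end of index $2$ when the other index exceeds $2$. There we give $\alpha$ the sign of $v$ at that end, and (4) shows that $g/\alpha$ is nondecreasing in $\tau$.

Thus $0<g/\alpha\le2$ in every case. Also, $\Lambda_I\tau^{\mu-2}\le CU$ for $\tau\ge h$. It follows that
$$|\delta|\le C\sigma U\tau^2,\qquad|\delta'|\le C\sigma U\tau,\qquad|\delta''|\le C\sigma U, \tag{10}$$
where the last bound comes from solving (6) for $\delta''$ with $F'=0$. The first bound keeps the solution strictly inside the smooth region, so it extends to $\tau=h$ on both halves.

*Step 4 (Cutoff).* Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Multiply $\delta$ by $\chi(\tau/h)$ on each half. Repeat the result on the translates of $I$ by multiples of $T$ that lie in $t\ge0$, and set it to zero elsewhere.

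By (10), the new function satisfies $\|\delta\|_*\le C\sigma U$. Its workload error vanishes except where $h\le\tau\le2h$, and there $|F|\le C\sigma Uh^2=C\sigma\varepsilon$. For small $\sigma$, Lemma 1 gives $D(\varepsilon,U)\ge\sigma\Lambda_I$. ∎

*Remark.* If $\mu_I>2$, (10) holds down to $\tau=0$. No cutoff is needed, and $F\equiv0$. In all cases, the constructed inputs keep $|e|\le CU$ even when interrupted. For $\mu_*>2$, deviations of order $U$ are thus compatible with an arbitrarily narrow envelope during engagement and an envelope of width $O(U)$ after disengagement.

The extra deviation can improve tracking. Let $J(u)$ be the limit superior of the time-averaged squared tracking error. Let $\psi$ be the periodic function obtained from $v$ by the Fourier multiplier $|K(i\,\cdot)|^{-2}$.

**Proposition 1.** *In Theorem 2, suppose that $\mu_*>0$ and $\mu_*\ne2$, and that $\int_I\psi\phi\ne0$ for a stroke with $\mu_I=\mu_*$. Then the supremum of $J(0)-J(u)$ over $\varepsilon$-admissible inputs with $\|u\|_\infty\le U$ is $\asymp\max_I\Lambda_I$.*

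*Proof.* The upper bound follows from $J(0)-J(u)\le C\|\delta\|_\infty$. For small $h$, use Steps 3 and 4 on the given stroke. Either sign of $\alpha$ is allowed, and (9) gives
$$J(u)-J(0)=\frac{2\alpha}{T}\left(\int_I\psi\phi+O(\sigma+h)\right)+O(\alpha^2).$$
For small $\sigma$ and $h$, one sign makes this at most $-c\Lambda_I$. If $h$ is bounded below, then $\Lambda_I\asymp\varepsilon$. Applying Lemma 1 to $\delta(t)=-\sigma\varepsilon\chi(t)v(t)$ then gives $J(u)=(1-\sigma\varepsilon)^2J(0)$. ∎

For example, let $v=b+\cos\omega t$ with $0<|b|<1$. Its indices are $(1\pm b)/\omega^2$. Integrating $v\phi=-\dot v\dot\phi$ by parts gives $\int_I(v-\ddot v)\phi=0$, so
$$\int_I\psi\phi=b\left(|K(0)|^{-2}-\frac{|K(i\omega)|^{-2}}{1+\omega^2}\right)\int_I\phi .$$
This is nonzero when $T_z\le1$. If also $2\omega^2<1-|b|$, the achievable tracking improvement stays of order $U$ as $\varepsilon\to0$. By Theorem 1, interruptible assistance achieves only $O(\varepsilon)$ whenever one of the two indices is not an integer.

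### 3.5 Unrestricted Assistance

Large inputs may move the pilot to a distant solution of $y^2+\dot y^2=\bar w$. The next theorem gives conditions that exclude this. Its curvature condition is the folded-focus condition in the terminology of [7].

**Theorem 3.** *Suppose that every index lies in $(0,1)$, and that $\ddot{\bar w}<-\bar w/2$ at every critical point of $\bar w$ that is not a turning point. Then $D(\varepsilon,\infty)\asymp\varepsilon^{1-\mu_*/2}$ for all sufficiently small $\varepsilon$.*

*Proof.* The lower bound is Theorem 2 with $U=U_0$. For the upper bound, write $y=v+\delta$, which is $C^1$.

*Step 1 (The only $C^1$ solutions of $y^2+\dot y^2=\bar w$ on $\mathbb R$ are $\pm v$).* At a zero $t_1$ of $\dot y$, the nonnegative function $\bar w-y^2$ has a minimum, so $\dot{\bar w}(t_1)=0$. Suppose $t_1$ is not a turning point. After a sign change, $y(t_1)=R\triangleq\sqrt{\bar w(t_1)}>0$. By hypothesis,
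$$\bar w(t_1+s)=R^2-\lambda s^2+o(s^2),\qquad\lambda>R^2/4.$$
For small $s\ge0$, the function $p(s)=R-y(t_1+s)$ is nonnegative and satisfies
$$\dot p^2\le2Rp-\lambda s^2+o(s^2).$$
In particular $\dot p^2\le2Rp$, so $L=\limsup_{s\downarrow0}p/s^2$ is finite. Substituting this bound and integrating gives $4L^2\le2RL-\lambda$. This is impossible, since $2RL-4L^2\le R^2/4$.

Hence $\dot y\ne0$ inside every stroke. On a given stroke, change signs so that both $v$ and $y$ decrease. Then $v$ is positive at the left end and negative at the right end. Since $|y|\le|v|$ at both ends, $y$ stays between the two end values of $v$.

By (5), $\delta=y-v$ solves a homogeneous linear equation, so it vanishes identically or has a fixed sign. Suppose $\delta>0$. Near the left end,
$$\frac{\delta'}{\delta}=\frac{v+y}{|v'+y'|}\le\frac{2v(0)}{|v'|}\le\frac\nu\tau$$
for some $\nu\in(2\mu,2)$. Thus $\delta$ is at least a positive multiple of $\tau^\nu$. This contradicts $\delta\le v(0)-v\le C\tau^2$. The right end excludes $\delta<0$ in the same way. So $y=\pm v$ on each stroke, and the signs agree because $v\ne0$ at turning points.

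*Step 2 ($D(\varepsilon,\infty)\to0$).* Otherwise there are $\varepsilon_n\to0$ and $\varepsilon_n$-admissible responses $y_n$ for which $|y_n-v|$ reaches a fixed level $\zeta\in(0,\|v\|_\infty)$. Translate by multiples of $T$ so that the first such time lies in $[0,T]$. The $y_n$ are uniformly bounded and Lipschitz, so a subsequence converges locally uniformly to some $y$. Moreover, $\dot y_n^2\to q\triangleq\bar w-y^2$ locally uniformly.

Near a point where $q>0$, each $\dot y_n$ eventually has constant sign. Hence $y$ is $C^1$ there and $\dot y^2=q$. At a zero of $q$, the bound $|y(t)-y(s)|\le|\int_s^t\sqrt q|$ gives $\dot y=0$. Thus $y$ is a $C^1$ solution on $\mathbb R$, and $y=\pm v$ by Step 1. But $|y-v|\le\zeta$ on $(-\infty,0]$, and $|y-v|=\zeta$ somewhere. Neither sign is possible.

*Step 3 (The actual command turns near each turning point).* Fix $\nu<2$ larger than twice every index. At an end of a stroke, normalize so that $v(0)>0$. Since $\bar w''(0)=2v''(0)^2(1-\mu)>0$, we can fix $\tau_1<\ell$ such that, for all small $\varepsilon$,
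$$\bar w'\ge c\tau,\qquad v\ge c,\qquad 0<\frac{2v+\delta}{|v'|}\le\frac\nu\tau\qquad\text{on }(0,\tau_1].$$
By Step 2, both $y-v$ and $y'^2-v'^2$ are uniformly small. Hence $y'$ is nonzero and has the sign of $v'$ on the middle part of the stroke.

Put $h=N\sqrt\varepsilon$ with $N$ a large constant, and let $q=\bar w-y^2$. Then $|q-y'^2|\le\varepsilon$. Suppose $y'(\tau_0)=0$ for some $\tau_0\in[h,\tau_1]$, so that $q(\tau_0)\le\varepsilon$. At points of $[\tau_0-\sqrt\varepsilon,\tau_0]$ where $q\le2\varepsilon$,
$$q'=\bar w'-2yy'\ge c(N-1)\sqrt\varepsilon-C\sqrt\varepsilon\ge3\sqrt\varepsilon .$$
Integrating backward gives $q(\tau_0-\sqrt\varepsilon)\le-2\varepsilon$, a contradiction. Thus $y'$ has the sign of $v'$ on $[h,\ell]$, and (7) holds.

This applies on both sides of the turning point, so $y'$ vanishes within distance $h$ of it. On that neighborhood $|q'|\le C\sqrt{q+2\varepsilon}$. Integrating from the zero of $y'$ gives $|q|\le C\varepsilon$. Since $y^2-v^2=v'^2-q$, we obtain $|\delta|\le C\varepsilon$ on $[0,h]$.

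*Step 4 (Sharp growth).* On $[h,\tau_1]$, (5) gives, almost everywhere,
$$|\delta|'\le a|\delta|+\frac{C\varepsilon}{\tau},\qquad a\triangleq\frac{2v+\delta}{|v'|+|y'|}\le\frac\nu\tau .$$
Gronwall's inequality yields $|\delta|\le C\varepsilon(\tau/h)^\nu\le C\tau^2(h/\tau)^{2-\nu}$. By (2), $|y'^2/v'^2-1|\le C(h/\tau)^{2-\nu}$. Together with (3), this improves the bound on $a$ to
$$a\le\frac\mu\tau+C+\frac C\tau\left(\frac h\tau\right)^{2-\nu}.$$
The integral of the last two terms over $[h,\tau_1]$ is bounded independently of $\varepsilon$. A second application of Gronwall's inequality gives $|\delta(\tau_1)|\le C\varepsilon h^{-\mu}$, and (5) carries this bound to $m$. Use it at the end with index $\mu_I$, and apply Lemma 3 to both halves. This gives $|\delta|\le C\varepsilon^{1-\mu_I/2}$ on $I$. ∎

### 3.6 Critical Frequencies of a Pure Tone

**Theorem 4.** *Let $v$ be a pure tone of frequency $\omega$, and fix a sufficiently small $U>0$. As $\varepsilon\to0$, the three quantities have the following orders.*

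| Frequency | $D_{\rm int}(\varepsilon)$ | $D(\varepsilon,U)$ | $D(\varepsilon,\infty)$ |
|---|---|---|---|
| $\omega<1/\sqrt2$ or $\omega=1$ | $\varepsilon$ | $1$ | $1$ |
| $\omega=1/\sqrt2$ | $\varepsilon$ | $1/\ln(1/\varepsilon)$ | $1$ |
| $1/\sqrt2<\omega\le\sqrt5/2,\ \omega\ne1$ | $\varepsilon$ | $\varepsilon^{1-1/(2\omega^2)}$ | $1$ |
| $\omega>\sqrt5/2$ | $\varepsilon$ | $\varepsilon^{1-1/(2\omega^2)}$ | $\varepsilon^{1-1/(2\omega^2)}$ |

*For $\omega\le\sqrt5/2$, there is a periodic command $y\in W^{2,\infty}$ with $y\ge V\min\{1,\omega\}$ and workload exactly $\bar w$. It agrees with $v$ in value and slope at the maxima of $v$.*

*Proof.* Normalize to $v=\cos\omega t$, so that $\bar w=1+(\omega^2-1)\sin^2\omega t$. Theorem 1 gives $D_{\rm int}$, and Theorem 2 gives $D(\varepsilon,U)$ for $\omega\ne1$. For $\omega>\sqrt5/2$, the critical points of $\bar w$ other than turning points have $\bar w=\omega^2$ and $\ddot{\bar w}=-2\omega^2(\omega^2-1)<-\bar w/2$. Theorem 3 therefore applies. The upper bounds of order $1$ follow from $y_h^2\le\bar w+\varepsilon$. Two constructions remain.

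*Step 1 (Phase drift at $\omega=1$).* Take $y=\cos(t+\theta)$ with $\theta(t)=\sigma U\chi(\varepsilon t)$. Then $F=(2\dot\theta+\dot\theta^2)\sin^2(t+\theta)$, so $|F|\le C\sigma\varepsilon$. Also $\|\delta\|_*\le C\sigma U$ and $\|\delta\|_\infty\ge2\sin(\sigma U/2)$. Lemma 1 applies for small $\sigma$.

*Step 2 (A one-sided command for $\omega\le\sqrt5/2$).* For $\omega=1$, take $y\equiv1$. Otherwise consider a quarter period on which $R=\sqrt{\bar w}$ rises from its minimum to its maximum. Let $s$ be the time remaining until the maximum, and define
$$z=\begin{cases}\cos\omega s,&\omega<1,\\ \omega\cos(s/\sqrt2),&\omega>1.\end{cases}$$
Then $z\ge0$, $\dot z\ge0$, and $z=R$ at the right end. Moreover, $z^2+\dot z^2\le\bar w$. For $\omega<1$ this is an equality. For $\omega>1$ it reads
$$(\omega^2-1)\sin^2\omega s\le\tfrac12\omega^2\sin^2(s/\sqrt2),$$
which follows from $0\le\sin\omega s\le\sqrt2\,\omega\sin(s/\sqrt2)$ and $\omega^2-1\le1/4$.

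Let $y$ solve $\dot y=\sqrt{\max\{\bar w-y^2,0\}}$, with $y=R$ at the left end. A solution exists by Peano's theorem, and it is positive and nondecreasing. Where $y>R$ we would have $\dot y=0\le\dot R$. Where $y<z$ we would have $\dot y\ge\dot z$. Hence $z\le y\le R$. The workload is therefore exactly $\bar w$, and $y=R$, $\dot y=0$ at both ends.

*Step 3 (Bounded assistance suffices).* Inside the quarter period, $f\triangleq\dot{\bar w}/2>0$. A zero of $\dot y$ would force $f=0$, so $\dot y>0$ and $\ddot y=f/\dot y-y$. Wherever $\dot y<cf$, the derivative of $\dot y-cf$ exceeds $1/c-\max R-c\max|\dot f|$, which is positive for small $c$. Since $\dot y-cf$ starts at zero, it stays nonnegative. Thus $\ddot y$ is bounded.

Reflect $y$ evenly about both ends. The resulting periodic command satisfies $y=1$ and $\dot y=0$ at every turning point of $v$. Switch from $v$ to $y$ at a maximum of $v$. This gives $\delta\in W^{2,\infty}$ with $F\equiv0$ and $\|\delta\|_\infty\ge2$, and Lemma 1 completes the proof. ∎

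## 4 Case Study: F-16 Pitch Tracking

The F-16 matrices printed in [1] have zeros near $-0.256$ and $0.009$, so Assumption 2 holds. The pilot parameters are $k_p=3$, $T_p=0.2$ s and $T_z=0.6$ s. We keep only the $0.5$ rad/s component of the reference used there and take the baseline in steady state. After a time shift,
$$v=V\cos(t/2),\qquad\bar w=V^2\left(\tfrac58+\tfrac38\cos t\right).$$
A command $V(a+b\cos t)$ has workload $V^2(a^2+b^2+2ab\cos t)$. The three commands in Table 1 therefore have identical workload at every instant. They also share their value and slope at $t=0$. Their steady-state tracking errors follow from Parseval's identity, using $k_p^2|K(i\omega)|^{-2}=(1+0.36\omega^2)/(1+0.04\omega^2)$.

**Table 1.** Three pilot commands with the same workload.

| Command $y_h/V$ | Mean of $y_h/V$ | Change in RMS tracking error |
|---|---|---|
| $\cos(t/2)$ | $0$ | $0$ |
| $\tfrac14+\tfrac34\cos t$ | $1/4$ | $-10.7\%$ |
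| $\tfrac34+\tfrac14\cos t$ | $3/4$ | $+5.7\%$ |

By Lemma 1, bounded assistance can steer the pilot from the baseline toward either alternative inside an arbitrarily narrow envelope. One improves tracking at no change in workload. The other worsens tracking and keeps the command on one side permanently.

Actuator limits are not imposed here, and the plant zero near the origin can make the required constant input large. The example is consistent with the guarantees of [1]: by Theorem 1, these inputs are not $\varepsilon$-interruptible for small $\varepsilon$, so that filter cannot output them.

## 5 Conclusion

For generic periodic tasks under Assumptions 1 and 2, the linear relation between envelope width and deviation cannot be improved while the same envelope must survive disengagement. Without that requirement, the turning-point indices determine the exact order for small assistance, and slow tasks admit deviations that do not shrink with the envelope. For pure tones and unrestricted assistance, narrowing the envelope forces the command toward its baseline exactly when $\omega>\sqrt5/2$. General tasks with an index equal to $0$ or $1$ remain open, as do filters that attain these rates without knowing the task.
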